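# A short proof of the characterization of convex-transformable signomials

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Khajavirad, Michalek and Sahinidis that identifies the convex- and concave-transformable signomial terms on the positive orthant, together with their least convexifying and concavifying transformations. Adjoining one exponent merges all cases into a single sign condition, which we establish from the definition of convexity and the arithmetic–geometric mean inequality. The argument uses no derivatives and describes every continuous, strictly increasing transformation that makes the term convex or concave.

**Keywords** Signomials · Generalized convexity · G-convex functions · Least convexifying transformations · Global optimization

**Mathematics Subject Classification** 26B25 · 90C26 · 90C30

## 1 Introduction

A nonconvex constraint $\phi(x)\le t$ can be relaxed whenever $G(\phi)$ is convex for some increasing function $G$: one writes it as $G(\phi(x))\le G(t)$ and replaces the right-hand side by a concave overestimator. Khajavirad, Michalek and Sahinidis [8] developed this technique for the intermediate expressions of factorable programs. Their main result determines which signomial terms admit such a transformation, and finds a least convexifying or concavifying one [8, Propositions 10 and 11]. This choice gives the tightest relaxation of the above form when $t$ ranges over the image of $\phi$ [8, Corollary 4]. The proof of the characterization in [8] assumes that $G$ is twice continuously differentiable. It invokes the second-order theory of Fenchel [4], examines the signs of all principal minors of an augmented Hessian, and solves a differential equation for the transformation.

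Several related results are classical. Sign conditions are known for the pseudoconvexity [13] and the convexity [11] of a signomial term. Crouzeix [2] studied the passage from quasiconvexity to convexity, in particular for homogeneous functions. In economics, Kihlstrom and Mirman [9] and Hosoya [7] identified the least concave representations of homothetic preferences with those that are homogeneous of degree one. A proof assembled from this literature would need the classification of quasiconvex terms, then a convexity theorem for homogeneous functions, and then a minimality theorem. It would also need a separate argument in degree zero, where quasiconvex functions can fail to be convex transformable (see, e.g., [10]).

In this paper, we give a direct proof that needs none of these results. We adjoin to the exponents $a_1,\dots,a_n$ the number $a_0=-\sum_{i=1}^n a_i$. A term with nonzero exponents is then convex transformable on the positive orthant precisely when $a_0\neq0$ and exactly one of $a_0,\dots,a_n$ is positive. Necessity takes two applications of the definition of convexity, and sufficiency takes one of the arithmetic–geometric mean (AM–GM) inequality. The least transformation is read off along a ray, and the concave case follows by taking reciprocals.

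The individual devices are familiar. Restriction to a ray is the idea behind [7,9]. Treating the value of a signomial term as one more variable is customary in conic modeling and in cut generation (cf. [1,5]). Our use of AM–GM is the textbook proof of Hölder's inequality [6], and inequality (4) below is the usual argument on directions of recession [12, Sect. 8]. Our contribution is to combine them into one short, complete proof that also removes the smoothness assumption on $G$.

Section 2 fixes the terminology. In Sect. 3, we show why least transformations give the tightest relaxations. This step is already brief in [8] and is included for completeness. The main proof is in Sect. 4.1 and does not depend on Sect. 3. In Sect. 4.2, we recover the statements of [8], including the behavior at the boundary of the orthant. Finally, in Sect. 5, we deduce the estimators for products and ratios. The comparisons with factorable relaxations in [8, Sect. 4.2] are separate results, which we do not revisit.

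## 2 Transformable functions

Throughout the paper, a *transformation* is a continuous, strictly increasing, real-valued function on an interval. The concave envelope of $G$ over an interval $\mathcal I$ is denoted by $\operatorname{conc}_{\mathcal I}G$. In the next two definitions, $\phi$ is a continuous function on a convex set $\mathcal D$.

**Definition 1** ([8]) A transformation $G$ on $\phi(\mathcal D)$ *convexifies* (resp. *concavifies*) $\phi$ if $G(\phi)$ is convex (resp. concave) on $\mathcal D$. If such a $G$ exists, then $\phi$ is *convex* (resp. *concave*) *transformable*.

**Definition 2** ([3]) A convexifying transformation $G^*$ is *least convexifying* if $G\circ G^{*-1}$ is convex on $G^*(\phi(\mathcal D))$ for every convexifying $G$. *Least concavifying* transformations are defined likewise, with concavity in place of convexity.

In [8], the term *G-convex* is reserved for convex-transformable functions that are not themselves convex, and similarly for *G-concave*. We impose this exclusion only in Sect. 4.2.

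## 3 Tightest relaxations via transformation

Let $\mathcal I\supseteq\phi(\mathcal D)$ be an interval. If a transformation $G$ on $\mathcal I$ convexifies $\phi$, and $\bar G\ge G$ is concave on $\mathcal I$, then

$$
\tilde\Phi(G,\bar G)=\{(x,t)\in\mathcal D\times\mathcal I:\ G(\phi(x))\le\bar G(t)\} \tag{1}
$$

is a convex set that contains every $(x,t)\in\mathcal D\times\mathcal I$ with $\phi(x)\le t$.

**Proposition 1** *Let $G^*$ and $G$ be transformations on $\mathcal I$ that convexify $\phi$, and suppose that $F=G\circ G^{*-1}$ is convex on $G^*(\mathcal I)$. Then, for every concave $\bar G\ge G$,*

$$
\tilde\Phi(G^*,\operatorname{conc}_{\mathcal I}G^*)\subseteq\tilde\Phi(G,\bar G).
$$

*In particular, if $\mathcal I=\phi(\mathcal D)$, a least convexifying transformation and its concave envelope give the tightest relaxation of the form (1).*

*Proof* Suppose that $(x,t)\in\mathcal D\times\mathcal I$ satisfies $G(\phi(x))>\bar G(t)$. Since $\bar G(t)\ge G(t)$, we can choose $s$ with $t<s<\phi(x)$ and $G(s)>\bar G(t)$. The strictly increasing convex function $F$ has a supporting line of slope $c>0$ at the interior point $G^*(s)$. Thus,

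$$
G^*(r)\le G^*(s)+\frac{\bar G(r)-G(s)}{c},\qquad\forall r\in\mathcal I .
$$

The right-hand side is concave in $r$, so it majorizes $\operatorname{conc}_{\mathcal I}G^*$. Letting $r=t$ gives $\operatorname{conc}_{\mathcal I}G^*(t)<G^*(s)<G^*(\phi(x))$. □

The counterpart for concavifying transformations and the constraint $\phi(x)\ge t$ follows on replacing $\phi$, $t$ and $G$ by $-\phi$, $-t$ and $-G(-\,\cdot\,)$.

*Remark 1* When $\mathcal I$ is larger than $\phi(\mathcal D)$, Corollary 4 of [8] must be read with $F$ convex on all of $G^*(\mathcal I)$, as above. For instance, let $\phi=\sqrt x$ on $[0,1]$ and $\mathcal I=[0,2]$. The least convexifying transformation $t^2$ gives the relaxation $x\le2t$, while $\min\{t^2,t\}$ gives $x\le t$.

## 4 Signomials

In this section, $\phi=\prod_{i\in I}x_i^{a_i}$, where $I=\{1,\dots,n\}$ and $a_i\in\mathbb R\setminus\{0\}$ for all $i\in I$. Let

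$$
\mathcal P=(0,\infty)^n,\qquad \xi=\sum_{i\in I}a_i,\qquad a_0=-\xi .
$$

For $\xi\ne0$, define the transformation

$$
G^*(t)=\operatorname{sgn}(\xi)\,t^{1/\xi}. \tag{2}
$$

### 4.1 Characterization of the transforming functions

**Proposition 2** *A transformation $G$ on $(0,\infty)$ convexifies (resp. concavifies) $\phi$ on $\mathcal P$ if and only if*

(a) *$\xi\neq0$ and exactly one of $a_0,a_1,\dots,a_n$ is positive (resp. negative), and*

(b) *$s\mapsto G(s^\xi)$ is convex (resp. concave) on $(0,\infty)$.*

*Consequently, $\phi$ is convex (resp. concave) transformable on $\mathcal P$ if and only if (a) holds, and then $G^*$ is least convexifying (resp. concavifying).*

*Proof* It suffices to treat the convex case. The concave case follows by applying it to the term $1/\phi$, whose exponents are $-a_i$, and the transformation $t\mapsto-G(1/t)$.

*Necessity.* Let $f=G(\phi)$ be convex and let $e=(1,\dots,1)$. Condition (b) holds because

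$$
f(se)=G(s^\xi). \tag{3}
$$

Suppose that $\xi>0$. Then $a_0<0$, and $a_j>0$ for some $j\in I$. If a second exponent $a_k$ is positive, let $x_j=2^{a_k}$, $x_k=2^{-a_j}$ and $x_i=1$ otherwise, and let $y_i=1/x_i$ for all $i\in I$. Then $\phi(x)=\phi(y)=1$. Coordinates $j$ and $k$ of the midpoint of $x$ and $y$ exceed one, and the others equal one. Hence $\phi>1$ at the midpoint, which contradicts the convexity of $f$. Thus, (a) holds.

Suppose that $\xi\le0$. For $y\in\mathcal P$ and $0<\lambda<1$, we have $\phi(y/\lambda)=\lambda^{-\xi}\phi(y)\le\phi(y)$. Therefore,

$$
f((1-\lambda)e+y)\le(1-\lambda)f(e)+\lambda f(y/\lambda)\le(1-\lambda)f(e)+\lambda f(y). \tag{4}
$$

Letting $\lambda\to0$ gives $\phi(e+y)\le1$. Letting $y$ tend to the $i$th unit vector then gives $2^{a_i}\le1$. Hence $a_i<0$ for all $i\in I$, so $a_0>0$ and (a) holds.

*Sufficiency.* Let $a_k$ be the positive number among $a_0,\dots,a_n$. The weights $w_i=-a_i/a_k$, $i\in\{0,\dots,n\}\setminus\{k\}$, are positive and sum to one. Given $x,y\in\mathcal P$ and $\lambda\in[0,1]$, set

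$$
x_0=\phi(x)^{1/\xi},\qquad y_0=\phi(y)^{1/\xi},\qquad z_i=\lambda x_i+(1-\lambda)y_i,\quad i=0,\dots,n.
$$

Then $\prod_{i=0}^nx_i^{a_i}=1$, that is, $x_k=\prod_{i\ne k}x_i^{w_i}$, and likewise for $y$. By the weighted AM–GM inequality,

$$
\frac{z_k}{\prod_{i\ne k}z_i^{w_i}}
=\lambda\prod_{i\ne k}\Big(\frac{x_i}{z_i}\Big)^{w_i}+(1-\lambda)\prod_{i\ne k}\Big(\frac{y_i}{z_i}\Big)^{w_i}
\le\sum_{i\ne k}w_i\,\frac{\lambda x_i+(1-\lambda)y_i}{z_i}=1 .
$$

Raising this to the power $a_k$ gives $\prod_{i=0}^nz_i^{a_i}\le1$, that is, $\phi(\lambda x+(1-\lambda)y)\le z_0^\xi$. By the monotonicity of $G$ and (b),

$$
G(\phi(\lambda x+(1-\lambda)y))\le G(z_0^\xi)\le\lambda G(x_0^\xi)+(1-\lambda)G(y_0^\xi)=\lambda G(\phi(x))+(1-\lambda)G(\phi(y)).
$$

*Least transformation.* Since $G^*(s^\xi)=\operatorname{sgn}(\xi)s$, the transformation $G^*$ satisfies (b). For the same reason, condition (b) for an arbitrary $G$ says exactly that $G\circ G^{*-1}$ is convex. □

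### 4.2 Explicit conditions and other domains

We now put Proposition 2 in the form of [8, Propositions 10 and 11], where the domain is

$$
\mathcal C=\{x\in\mathbb R^n:\ x_i\ge0\text{ if }a_i>0,\ \ x_i>0\text{ if }a_i<0\}.
$$

**Corollary 1** *A nonconvex term $\phi$ is convex transformable on $\mathcal P$ if and only if*

(i) *exactly one of $a_1,\dots,a_n$ is positive and $0<\xi<1$.*

*A nonconcave term $\phi$ is concave transformable on $\mathcal P$ if and only if either*

(ii) *all of $a_1,\dots,a_n$ are positive and $\xi>1$, or*

(iii) *exactly one of $a_1,\dots,a_n$ is negative and $\xi<0$.*

*A least transformation is $t^{1/\xi}$ in cases (i) and (ii), and $-t^{1/\xi}$ in case (iii). The same statements hold on $\mathcal C$, provided that in case (iii) with $n\ge2$ transformations may take the value $-\infty$ at zero.*

*Proof* In the convex case, (a) means that either all $a_i$, $i\in I$, are negative, or exactly one is positive and $\xi>0$. By Proposition 2 with $G(t)=t$, such a term is nonconvex exactly when $s^\xi$ is nonconvex, that is, when $0<\xi<1$. This gives (i). In the concave case, (a) means that either all $a_i$, $i\in I$, are positive, or exactly one is negative and $\xi<0$. Such a term is nonconcave exactly when $\xi\notin[0,1]$. This gives (ii) and (iii).

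Since $\mathcal P$ is dense in $\mathcal C$, a continuous function is convex or concave on $\mathcal C$ if and only if it is so on $\mathcal P$. In particular, the conditions remain necessary on $\mathcal C$. If $\xi>0$, then $G^*$ is continuous at zero, and the required properties of $G^*(\phi)$ and $G\circ G^{*-1}$ extend by continuity. In case (iii), $G^*(\phi)=-\infty$ on $\mathcal C\setminus\mathcal P$, so the concavity inequality is trivial for a segment with an endpoint there. □

*Remark 2* The proviso in case (iii), which is implicit in the formula $-t^{1/\xi}$ of [8], cannot be avoided. For any concavifying $G$, the function $G(s^\xi)$ is concave and strictly decreasing in $s$, so $G(t)\to-\infty$ as $t\downarrow0$. Also, the requirement in (iii) that only one exponent be negative appears in the proof of [8, Proposition 11], although its statement does not spell it out.

In branch-and-bound, relaxations are built over boxes. The ray argument (3) shows that no better transformation becomes available on a full-dimensional box.

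**Corollary 2** *Suppose that (a) holds. Let $\mathcal D\subseteq\mathcal C$ be convex with nonempty interior, and assume that $\mathcal D\subseteq\mathcal P$ if $\xi<0$. Then $G^*$ is least convexifying (resp. concavifying) for $\phi$ on $\mathcal D$. Hence, for $\mathcal I=\phi(\mathcal D)$, it gives the tightest relaxation of the form (1) (resp. of its concave counterpart).*

*Proof* We treat the convex case; the concave case is identical. By Proposition 2 and continuity, $G^*(\phi)$ is convex on $\mathcal D$. Let $G$ convexify $\phi$ on $\mathcal D$, and let $F=G\circ G^{*-1}$. For $x\in\operatorname{int}\mathcal D$ and $u=G^*(\phi(x))\neq0$, the function $F(su)=G(\phi(sx))$ is convex in $s$ near $s=1$. Thus $F$ is locally convex, hence convex, on the open interval $G^*(\phi(\operatorname{int}\mathcal D))$. By continuity, it is convex on $G^*(\phi(\mathcal D))$. Now apply Proposition 1. □

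## 5 Products and ratios

Finally, we obtain the estimators of [8, Propositions 16–18] by substitution. We keep the notation of Sect. 4.

**Corollary 3** *Let $\psi=\prod_{i\in I}\phi_i^{a_i}$ on a convex set $\mathcal D$, where the exponents satisfy (i), (ii) or (iii). Suppose that $(\phi_1,\dots,\phi_n)$ takes values in $\mathcal C$, and in $\mathcal P$ in case (iii). In case (i), let $\phi_i$ be convex if $a_i>0$ and concave if $a_i<0$. In cases (ii) and (iii), assume the reverse. Let $0\le\underline\psi<\bar\psi$ be lower and upper bounds on $\psi$, with $\underline\psi>0$ in case (iii). Then*

$$
\tilde\psi=\underline\psi+(\bar\psi-\underline\psi)\,\frac{G^*(\psi)-G^*(\underline\psi)}{G^*(\bar\psi)-G^*(\underline\psi)}
$$

*is a convex underestimator of $\psi$ in case (i), and a concave overestimator of $\psi$ in cases (ii) and (iii).*

*Proof* The function $G^*(\phi)$ is nondecreasing in the variables with positive exponents and nonincreasing in the others. In case (i), it is convex, so substituting convex functions for the former variables and concave functions for the latter yields a convex function. Hence $G^*(\psi)$ and $\tilde\psi$ are convex. Moreover, $G^*$ is convex and lies below its secant on $[\underline\psi,\bar\psi]$, which gives $\tilde\psi\le\psi$. In cases (ii) and (iii), both $G^*(\phi)$ and $G^*$ are concave, and the inequalities are reversed. □

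## 6 Conclusions

Whether a signomial term is convex or concave transformable on the positive orthant depends only on the signs of its exponents and of their sum. When it is, a transformation works on the whole orthant exactly when it works on the diagonal ray. Both facts follow from the definition of convexity and the AM–GM inequality. They yield the characterization and the least transformations of [8] without Hessians, principal minors or differential equations, and without any smoothness assumption on the transforming function.
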